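# Output-Lifted Learning Control Without a Model: Polynomial and Exponential Iteration Bounds for Convex Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-lifted Learning Model Predictive Control uses a known flat map, whose components are monotone along lines, to average stored trajectories safely. We show that a weaker shape condition makes it possible to learn the optimum without knowing the map. We consider finite tasks that are convex in the lifted outputs. The flat map is Lipschitz with a known control direction, a strictly feasible initial policy is given, the cost and constraint margin are measured after each iteration, and disturbances are at most inverse-polynomially small. Suppose that each component of the map is quasiconvex, quasiconcave or smooth. Then our scheme never violates a constraint and, with high probability, returns a globally $\varepsilon$-optimal policy. For a fixed window length, the expected number of iterations is polynomial in the dimension, the task length and the conditioning of the problem, and polylogarithmic in $1/\varepsilon$. For differences of convex functions, which include continuous piecewise affine maps, a polynomial bound holds with safety at high probability. Two exponential lower bounds show that safety cannot be made certain in this second class, and that Lipschitz continuity alone is insufficient even for safety at high probability.

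## I. Introduction

Optimal control of a constrained nonlinear system becomes much harder when the dynamics are unknown. Each experiment must itself satisfy the constraints, and an unstable system can amplify a small change of input exponentially over the task. Learning a nonparametric model accurately enough to suppress this growth generally takes exponentially many samples in the state dimension.

Learning Model Predictive Control (LMPC) treats repeated tasks by using earlier trajectories as terminal sets [2]. Nair, Rosolia and Borrelli [1] made these sets convex for a class of flat systems. They store windows of the flat output and assume that the map from a window to the state and input is componentwise monotone along lines. Their scheme requires this map, and it guarantees that the cost does not increase. Model uncertainty is left as future work. The sequel [3] accommodates additive uncertainty around a known flat model, again with a non-increasing cost. Optimality of LMPC has been established for known linear systems under a constraint qualification [4]. This leaves open whether an unknown system of the kind studied in [1] can be brought to its optimum safely in a reasonable number of iterations.

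Work on unknown dynamics answers parts of this question. Prajapat et al. [5] obtain safety and near-optimality for dynamics in a reproducing kernel Hilbert space, without resets or convexity. Their bounds involve the information gain of the kernel and powers of a Lipschitz constant along the horizon. Pfrommer et al. [6] avoid exponential dependence on dimension and horizon by learning local linear models. They assume twice differentiable dynamics, impose no constraints and find stationary points. Safe black-box optimization [7] applies to the whole input sequence, but the relevant Lipschitz constants can then be exponential in the task length. Iterative predictive control with an unknown Lipschitz term is studied in [8], and flatness-based predictive control with a learned model in [9].

This article makes two contributions. Both concern finite tasks that are convex in the lifted outputs, under Assumptions 1–4 below: a Lipschitz flat map with known control direction, measured costs and margins, a strictly feasible initial policy and small disturbances. First, we give a scheme that reaches the global optimum to any prescribed accuracy without a nominal model or a parametrization. The system may be unstable and nonsmooth. Second, we prove lower bounds that separate three classes of flat maps. For a fixed window length, the number of iterations behaves as follows.

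| Components of the flat map | Safety with certainty | Safety with high probability |
|---|---|---|
| Quasiconvex, quasiconcave or smooth | polynomial | polynomial |
| Differences of Lipschitz convex functions | at least exponential | polynomial |
| Lipschitz | at least exponential | at least exponential |

The lower bounds are worst-case bounds as dimension and task length grow together. To our knowledge, the upper bounds are the first for safe, globally optimal learning in a nonparametric class of nonsmooth unstable systems that are polynomial in both.

Several ingredients are known. Inputs are adjusted by the proportional rule of Iterative Learning Control [10]. Local controllers are chained backwards as in [11]. Convex functions are nearly affine around random points [12], [13], and convex optimization reduces to approximate membership queries [13]. The new step uses flatness to move short pieces of a trajectory, independently of one another, to places where the level sets of the flat map are nearly affine. Quasiconvexity lets us *verify* this property from the convex hull of polynomially many measured windows. Each verified piece then removes the errors caused by experiments earlier in the task.

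Section II states the problem and Section III collects three tools. Section IV constructs the policy update. Section V proves safety, optimality and the lower bounds. Section VI gives examples.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm. For a finite sequence of vectors, $\|\cdot\|$ is the largest Euclidean norm of an entry. Distances between sequences and Lipschitz constants refer to $\|\cdot\|$ unless stated otherwise.

Consider a system with $m$ inputs and flat output $y_t\in\mathbb R^m$. As in [1], define
$$\mathbf y_t=(y_t,\dots,y_{t+R-1}),\qquad Y_t=(\mathbf y_t,y_{t+R}).$$
We take $\mathbf y_t$ as the state and work with the input–output form
$$y_{t+R}=G(\mathbf y_t,u_t+d_t),\tag{1}$$
where $d_t$ is a disturbance. The *flat map* $F:\mathcal W\to\mathbb R^m$ is defined on a convex set $\mathcal W$ of windows and satisfies
$$G(\mathbf y,u)=v\iff F(\mathbf y,v)=u\qquad\text{for }(\mathbf y,v)\in\mathcal W.$$

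An iteration, or *run*, starts from a fixed $\mathbf y_0$ and lasts $T\ge3R$ steps. When choosing $u_t$, the controller has measured $y_0,\dots,y_t$. After the run it knows the whole sequence $y=(y_R,\dots,y_{T+R-1})\in\mathbb R^{mT}$. The task is
$$J^*=\min_{y\in\mathcal Y}J(y),\qquad J(y)=\sum_{t=0}^{T-1}C_t(Y_t),\qquad \mathcal Y=\{y:\ Y_t\in\mathcal K_t\text{ for all }t\}.\tag{2}$$
The sets $\mathcal K_t\subseteq\mathcal W$ express the state, input and terminal constraints. A run is *safe* if $y\in\mathcal Y$. The *margin* of a sequence is
$$\mu(y)=\min_t\operatorname{dist}(Y_t,\mathcal K_t^{\,c}).$$

**Assumption 1.** For some $L\ge2$, the map $F$ is $L$-Lipschitz and
$$\langle F(\mathbf y,v)-F(\mathbf y,v'),\,v-v'\rangle\ge|v-v'|^2.\tag{3}$$

Condition (3) says that the control direction is known. The constant $1$ is obtained by scaling the input.

**Assumption 2.** The sets $\mathcal K_t$ are compact and convex, the costs $C_t$ are convex and $L$-Lipschitz, and $\mathcal Y$ has diameter at most $D$.

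The margin is then $1$-Lipschitz, concave on $\mathcal Y$, and zero outside the interior of $\mathcal Y$.

**Assumption 3.** The disturbances are chosen causally, but otherwise arbitrarily, from a set of vectors of norm at most $w$. After a safe run the controller receives numbers $b$ and $\hat J$ with
$$\mu(y)/L-w\le b\le\mu(y)+w,\qquad|\hat J-J(y)|\le LTw.$$

**Assumption 4.** We are given a sequence $y^0$ with $\mu(y^0)\ge\rho_0>0$ and a policy $\pi^0$ whose runs stay within $w$ of $y^0$.

Without disturbances, $\pi^0$ can simply replay the inputs of one demonstration. The learner knows $m,R,T,L,D,\rho_0,y^0$ and $\pi^0$. It does not know $G$, $F$, $\mathcal K_t$ or $C_t$.

**Definition 1.** The map $F$ is of *class Q* if each component $F^i$ is quasiconvex, is quasiconcave, or has an $(L/\rho_0)$-Lipschitz gradient in the Euclidean norm. It is of *class DC* if each component is of one of these three types or is a difference of two convex $L$-Lipschitz functions.

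The learner need not know the type of any component.

**Remark 1.** Suppose $\mathcal K_t=\{Y\in\mathcal W_t:F(Y)\in\mathcal U\}$ for known sets $\mathcal W_t\subseteq\mathcal W$ and $\mathcal U$. Then the margin reading can be computed from the inputs and outputs:
$$b=\min_t\min\{\operatorname{dist}(Y_t,\mathcal W_t^c),\ \operatorname{dist}(u_t,\mathcal U^c)/L\}.$$
Its upper bound in Assumption 3 follows from Lipschitz continuity, and its lower bound from Lemma 1 below.

**Remark 2.** The problem in [1] has an infinite horizon. If a controller is known near the target equilibrium, its domain and a convex Lipschitz bound on its cost can be included in $\mathcal K_{T-1}$ and $C_{T-1}$. Our theorems concern the resulting finite problem.

We call a quantity *moderate* if it is at most $(mL^R)^{c_0}$ for a universal constant $c_0$.

## III. Preliminaries

### A. One-Step Sensitivity

**Lemma 1.** Suppose that the ball of radius $s$ about $(\mathbf y^*,v^*)$ lies in $\mathcal W$ and that
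$$L\|\mathbf y-\mathbf y^*\|+|u-F(\mathbf y^*,v^*)|\le s.$$
Then $|G(\mathbf y,u)-v^*|\le s$.

*Proof.* We have $|F(\mathbf y,v^*)-u|\le s$. By (3), $\langle F(\mathbf y,v)-u,v-v^*\rangle\ge0$ whenever $|v-v^*|=s$. Brouwer's theorem gives a $v$ in this ball with $F(\mathbf y,v)=u$. ∎

### B. Convex Functions at Random Points

The next lemma is a finite-difference version of an observation in [12] and [13, Lemma 9].

**Lemma 2.** Let $\varphi$ be convex and $L$-Lipschitz, in the Euclidean norm, on a cube of half-side $a+s$ in $\mathbb R^n$. Let $z$ be uniform on the concentric cube of half-side $a$, and set
$$V(z)=\sum_{j=1}^n\big[\varphi(z+se_j)+\varphi(z-se_j)-2\varphi(z)\big].$$
Then $\varphi$ is within $V(z)$ of an affine function on the $\ell_1$-ball of radius $s$ about $z$, and $\mathbb E\,V(z)\le nLs^2/a$.

*Proof.* Subtract a supporting affine function at $z$. The remainder is nonnegative and convex. Its maximum on the ball is attained at a vertex and is therefore at most $V(z)$.

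Now fix all coordinates but the $j$th, which we call $x$, and let $\chi(x)=\varphi(x+s)-\varphi(x)$. Then $|\chi|\le Ls$ and
$$\int_{-a}^a[\chi(x)-\chi(x-s)]\,dx=\int_{a-s}^a\chi-\int_{-a-s}^{-a}\chi\le2Ls^2.$$
Divide by $2a$ and sum over $j$. ∎

### C. Optimization from Membership Queries

Distances in this subsection are Euclidean. A *membership oracle of tolerance $\zeta$* for a convex set $\mathcal E$ receives a point. It correctly asserts either that the point is within $\zeta$ of $\mathcal E$, or that the $\zeta$-ball about the point is not contained in $\mathcal E$.

**Lemma 3** (Lee, Sidford and Vempala [13, Theorems 14 and 15]). Let $\mathcal E\subset\mathbb R^n$ be convex and lie between known concentric balls of radii $r_0<r_1$. Let $\varepsilon_1\in(0,1/2)$ and $M=nr_1/(r_0\varepsilon_1)$. There is a randomized algorithm that makes an expected $n^2\log^{O(1)}M$ membership queries of tolerance $r_1M^{-O(1)}$. With probability at least $1-\varepsilon_1$, it returns a point within $\varepsilon_1r_1$ of $\mathcal E$ whose last coordinate exceeds the minimum over $\mathcal E$ by at most $\varepsilon_1r_1$.

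## IV. Model-Free Output-Lifted Learning

This section constructs one policy update. Starting from a policy that follows a sequence of margin at least $\rho$, the update moves that sequence by up to $\rho/4$ in any prescribed direction. Assumptions 1–4 hold throughout.

Fix $\rho\in(0,\rho_0]$ and $\beta\in(0,1/2]$. Put $p=m(R+1)-1$, $\Gamma=(2L)^{24R}$ and
$$\sigma=\frac{\beta\rho}{K},\quad \eta=\Gamma^2\sigma,\quad r=40(p+1)\eta,\quad \alpha=\frac{\sigma}{2\Gamma},\quad h=\frac{\alpha}{27L\sqrt m},\quad a=\frac{\rho}{100L\sqrt m}.\tag{4}$$
The moderate constant $K$ is fixed in the Appendix and ensures $6Lr\le a$. Thus $h<\alpha<\sigma<\eta<r<a$. We assume $w\le h$.

Every reference sequence below lies within $\rho/3$ of a sequence of margin at least $\rho$, and every perturbation of a reference is smaller than $\rho/3$. The domain condition of Lemma 1 therefore always holds.

### A. Input Tuning

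The *exact inputs* of a reference $y^*$ are $F(Y^*_t)$. Consider an interval of at most $8R$ times starting at $\tau$, on which stored inputs are applied in open loop. To *tune* them, treat the times $t$ in increasing order. For each $t$, perform $N_0=\lceil2L^2\ln(2\Gamma)\rceil$ runs, and after each run set
$$u_t\leftarrow u_t+y^*_{t+R}-y_{t+R}.$$

**Proposition 1.** Suppose $\|\mathbf y_\tau-\mathbf y^*_\tau\|\le\sigma$ in every run.

1. If the inputs on the interval are within $3\Gamma\sigma$ of the exact inputs, the outputs they produce are within $\eta$ of $y^*$.
2. If the inputs start within $2\Gamma\sigma$ of the exact inputs, they remain within $3\Gamma\sigma$ during tuning and end within $\Gamma\sigma$.

*Proof.* 1) Let $A=3\Gamma\sigma$. By Lemma 1, a state error of at most $E\ge A$ becomes at most $LE+A+w\le2LE$ after one step. All errors are thus at most $(2L)^{8R}A\le\eta$.

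2) Let $\gamma=8L^3$, so that $\gamma^{8R}=\Gamma$, and let $\lambda=1-1/(2L^2)$. We show by induction that, once the first $k$ inputs are tuned, the state error at $t=\tau+k$ is at most $\gamma^k\sigma$.

Write $\Delta=u_t-F(Y_t^*)$ and $g=G(\mathbf y_t^*,u_t)-y^*_{t+R}$. Assumption 1 gives $\langle\Delta,g\rangle\ge|g|^2$ and $|\Delta|\le L|g|$. Hence
$$|\Delta-g|^2\le|\Delta|^2-|g|^2\le\lambda^2|\Delta|^2.$$
By Lemma 1, the measured output differs from $G(\mathbf y_t^*,u_t)$ by at most $L\gamma^k\sigma+w\le2L\gamma^k\sigma$. After $j$ updates we therefore have
$$|\Delta|\le2\lambda^j\Gamma\sigma+4L^3\gamma^k\sigma\le3\Gamma\sigma.$$
For $j=N_0$, this gives $|\Delta|\le(4L^3+1)\gamma^k\sigma\le\Gamma\sigma$. The output error is then at most $(4L^3+1+2L)\gamma^k\sigma\le\gamma^{k+1}\sigma$, which completes the induction. ∎

### B. Verified Local Models of the Flat Map

Divide the $T$ times into consecutive *blocks* of length $3R$, letting the first block absorb the remainder. A block $\tau\le t<\tau'$ produces the outputs $y_{\tau+R},\dots,y_{\tau'+R-1}$. Its last $2R$ times are called *inner*. The window at an inner time consists only of outputs of that block, so the inner windows of different blocks can be placed independently.

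Given a target $y'$, choose a *center* $\bar y$ for the block by adding an independent uniform variable in $[-a,a]$ to each coordinate of its target outputs.

Fix an inner time $t$ and a component $i$. Write a window as $(z,v)$, where now $v\in\mathbb R$ is the $i$th coordinate of its last output and $z\in\mathbb R^p$ collects the rest. Write $\bar Y_t=(\bar z,\bar v)$. By (3), $F^i$ increases in $v$ with slope at least $1$. Its level sets are thus graphs:
$$F^i(z,\psi_c(z))=c.$$
Each $\psi_c$ is $L$-Lipschitz on the regions used below. It is concave if $F^i$ is quasiconvex, and convex if $F^i$ is quasiconcave.

Call a level $c\in h\mathbb Z$ *relevant* if $|c-F^i(\bar Y_t)|\le2Lr$. For such a level, $\psi_c$ is defined on
$$Z=\{z:|z-\bar z|_1\le2r\}$$
and takes values within $4Lr$ of $\bar v$. Call the center *good* if, for all inner $t$, all $i$ and all relevant $c$, the function $\psi_c$ is within $h$ of an affine function on $Z$.

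**Proposition 2.** If $F$ is of class DC, a random center is good with probability at least $1-\beta$. For a component with $(L/\rho_0)$-Lipschitz gradient, the required approximation holds at every center.

*Proof.* See the Appendix. ∎

The learner cannot observe goodness, so it applies a test. Suppose that it has inputs $\bar u_t$ within $\Gamma\sigma$ of $F(\bar Y_t)$. The *tested* levels are the $c\in h\mathbb Z$ with $|c-\bar u_t^i|\le Lr$. They are all relevant. Put $\xi=r/(8\sqrt p)$, $e_0=0$ and $e_{-k}=-e_k$. By (4),
$$5\eta\sqrt{R+1}\le\xi.\tag{5}$$
For each tested level, Section IV-D collects windows $(z_k,v_k)$, $-p\le k\le p$, such that
$$|z_k-\bar z-re_k|\le\xi,\qquad|F^i(z_k,v_k)-c|\le h.\tag{6}$$
The center *passes* if, for every inner $t$, every $i$ and every tested $c$, some affine function $\ell_c$ satisfies $|\ell_c(z_k)-v_k|\le2h$ for all $k$. This is a linear feasibility problem. For a center that passes, define $\hat F^i_t(z,v)$ to be a tested level that minimizes $|\ell_c(z)-v|$.

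**Proposition 3.** A good center passes. If a center passes, and either it is good or $F$ is of class Q, then for every inner $t$,
$$|\hat F_t(Y)-F(Y)|\le\alpha\qquad\text{whenever }\|Y-\bar Y_t\|\le5\eta.\tag{7}$$

*Proof.* By (6) and the slope bound, $|v_k-\psi_c(z_k)|\le h$. Also $z_k\in Z$. This proves the first statement.

Under either hypothesis of the second statement, there are a sign $s\in\{-1,1\}$ and a convex function $\varphi$ within $h$ of $s(\psi_c-\ell_c)$ on $Z$. The test gives $|\varphi(z_k)|\le4h$. Hence $\varphi\le4h$ on the convex hull of the $z_k$.

This hull contains the Euclidean ball of radius $7\xi$ about $\bar z$, because its support function relative to $\bar z$ is at least $r/\sqrt p-\xi$ in every unit direction. If $|z-\bar z|\le\xi$, then both $z$ and $2z_0-z$ lie in the hull. Therefore
$$4h\ge\varphi(z)\ge2\varphi(z_0)-\varphi(2z_0-z)\ge-12h,$$
and so $|\psi_c(z)-\ell_c(z)|\le13h$.

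Let $Y=(z,v)$ be within $5\eta$ of $\bar Y_t$. By (5), $|z-\bar z|\le\xi$. A grid level $c^*$ nearest to $F^i(Y)$ is tested, since $h/2+5L\eta+\Gamma\sigma\le Lr$. It satisfies $|\psi_{c^*}(z)-v|\le h/2$. The minimizing level $c$ thus satisfies $|\psi_c(z)-v|\le27h$, which gives $|c-F^i(Y)|\le27Lh$. Combining the $m$ components proves (7). ∎

In class Q, the random choice affects only how soon a center passes. Every accepted model is correct.

### C. Feedback Policy

The next proposition shows that a block with a verified model reduces an error of size $\eta$ to one of size $\sigma/2$.

**Proposition 4.** Suppose (7) holds on a block $\tau\le t<\tau'$. There is an output feedback for its last $R$ times with the following property. If the earlier inputs of the block produce outputs within $\eta$ of the center, then $\|\mathbf y_{\tau'}-\bar{\mathbf y}_{\tau'}\|\le\sigma/2$.

*Proof.* At time $\tau'-R$ the controller has measured $\mathbf y_{\tau'-2R}$. It builds an estimate $\hat y$ that starts from this window.

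For $t=\tau'-2R,\dots,\tau'-R-1$, it obtains $\hat y_{t+R}$ by $\lceil2L^2\ln(2\eta/\alpha)\rceil$ steps of
$$v\leftarrow v+L^{-2}\big(u_t-\hat F_t(\hat{\mathbf y}_t,v)\big),$$
starting from $v=\bar y_{t+R}\in\mathbb R^m$. For $t=\tau'-R,\dots,\tau'-1$, it sets $\hat y_{t+R}=\bar y_{t+R}$ and applies $u_t=\hat F_t(\hat Y_t)$.

Let $E$ bound the differences between $\hat y$ and $y$ so far. We claim that each step replaces $E$ by at most $LE+4\alpha$. Starting from $E=0$, all these bounds are at most $4\alpha L^{2R}\le\sigma/2$, which proves the proposition.

In a step of the first kind, Lemma 1 shows that $v^*=G(\hat{\mathbf y}_t,u_t)$ is within $LE+w$ of $y_{t+R}$. It is therefore within $2\eta$ of $\bar y_{t+R}$. With $F$ in place of $\hat F_t$, the iteration contracts by the factor $\sqrt{1-L^{-2}}\le\lambda$. By (7) and induction, its $j$th iterate is within $2\lambda^j\eta+2\alpha$ of $v^*$ and remains in the region where (7) holds. The last iterate is within $3\alpha$ of $v^*$, as required.

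In a step of the second kind, Lemma 1 and (7) give $|y_{t+R}-\hat y_{t+R}|\le LE+\alpha+w$. ∎

### D. Policy Update

**Definition 2.** A *$\sigma$-plan* consists of a reference sequence, stored inputs within $2\Gamma\sigma$ of its exact inputs, and a policy. Every run of the policy must stay within $2\Gamma^2\sigma$ of the reference and have state error at most $\sigma$ at the start of each block.

Take a $\sigma$-plan with reference $y^{\rm old}$ and policy $\pi^{\rm old}$, and a target $y'$. The update treats the blocks from last to first.

When block $\tau\le t<\tau'$ is treated, the later blocks already have centers and models. The working reference $y^*$ equals $y^{\rm old}$ on the outputs of earlier blocks and equals the centers on the outputs of later blocks. On the outputs of the current block it is variable, starting at $y^{\rm old}$. Each run has three parts:

- Before time $\tau$, follow $\pi^{\rm old}$.
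- On the *active interval* $\tau\le t<\min\{\tau'+2R,T\}$, apply the stored inputs.
- Afterwards, use Proposition 4 at the last $R$ times of each block and the stored inputs at all other times.

To *move* $y^*$ means to change it along line segments in steps of norm at most $\sigma$, tuning the active interval after each step. After one initial tuning, the block is treated as follows.

1. Draw a center, move $y^*$ to it, and record the tuned inputs $\bar u_t$.
2. For each inner $t$, each $i$ and each $k$, move $Y_t^*$ along the segment $\{(\bar z+re_k,v):|v-\bar v|\le3Lr\}$. For each tested $c$, take the first stop at which the tuned input satisfies $|u^i_t-c|\le2\Gamma\sigma$. Perform one extra run with $u_t^i$ replaced by $c$, and record its window $Y_t$ as $(z_k,v_k)$.
3. If the center fails the test, return to step 1. Otherwise move $y^*$ back to the center, keep the model, and proceed to the preceding block.

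The new reference consists of the accepted centers. The new policy uses Proposition 4 at the last $R$ times of each block and the stored inputs elsewhere.

**Proposition 5.** Let $\mu(y^{\rm old})\ge\rho$ and $\|y'-y^{\rm old}\|\le\rho/4$. Suppose that $F$ is of class Q, or that all centers drawn are good. Then every run of the update is safe. The result is a $(\sigma/2)$-plan whose reference is within $\rho/100$ of $y'$. Each center costs at most $1/\beta$ times a moderate number of runs.

*Proof.* We argue backwards over the blocks. When a block is begun, its stored inputs are within $2\Gamma\sigma$ of the exact inputs of $y^*$, by Definition 2. Those of later blocks are within $\Gamma\sigma$, by induction.

Moving the outputs of the block changes exact inputs only on the active interval, and by at most $L\sigma\le\Gamma\sigma$ per step. The old policy delivers a state error of at most $\sigma$ at time $\tau$. Thus Proposition 1 applies to every tuning. In all runs, including the extra ones, the inputs on the active interval are within $3\Gamma\sigma$ of the exact inputs. The outputs they produce are therefore within $\eta$ of $y^*$.

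These outputs include the first $2R$ outputs of the next block, if there is one. By Proposition 4, that block ends with state error at most $\sigma/2$. Propositions 1 and 4 then apply in turn to each remaining block. The entire run is thus within $2\eta$ of $y^*$. Since
$$\|y^*-y^{\rm old}\|\le\rho/4+\sqrt m\,a+4Lr<\rho/3,$$
the run is within $\rho/2$ of $y^{\rm old}$ and is safe.

Each segment in step 2 meets every tested level set, because $|F^i(\bar z+re_k,\bar v)-c|\le3Lr$. At some stop we thus have $|F^i(Y_t^*)-c|\le L\sigma$, and hence $|u_t^i-c|\le2\Gamma\sigma$. So the extra run takes place. Its window satisfies (6), by (5) and $w\le h$. Proposition 3 now shows that the accepted model satisfies (7). The last tuning leaves the inputs within $\Gamma\sigma$ of the exact inputs, which completes the induction.

Applying Propositions 1 and 4 from time $0$ shows that the new policy stays within $\eta$ of its reference, with state error at most $\sigma/2$ at block boundaries. This is a $(\sigma/2)$-plan. Each center is within $\sqrt m\,a\le\rho/100$ of the target.

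Finally, step 1 needs at most $\rho/\sigma=K/\beta$ tunings. All other counts are moderate, because $r/\sigma$ and $r/h$ are. ∎

## V. Properties of the Proposed Strategy

### A. Recursive Feasibility

We next chain updates to approach an arbitrary destination $y^{\rm d}\in\mathbb R^{mT}$, which need not be feasible. Fix a resolution $\nu\in(0,\rho_0/2]$. Start with $y=y^0$, $\rho=\rho_0/2$, and the plan formed by $y^0$, $\pi^0$ and the inputs of one run of $\pi^0$. Repeat the following steps while $\rho\ge\nu$.

1. Let $y'$ be the point at distance $\rho/8$ from $y$ towards $y^{\rm d}$, or $y^{\rm d}$ itself if that is closer.
2. Apply the policy update with target $y'$. Run the new policy once and read $b$.
3. Set $y=y'$. Halve $\rho$ if $b<3\rho$ or $y=y^{\rm d}$.

We call this procedure an *approach* to $y^{\rm d}$.

**Theorem 1.** Let Assumptions 1–4 hold with $w\le\beta\nu/(54L\sqrt m\,\Gamma K)$. Suppose that $F$ is of class Q, or that all centers drawn are good. Then every run of the approach is safe, and the approach ends after at most $65L(D/\rho_0)\log_2(\rho_0/\nu)$ updates. Moreover:

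1. If it reaches $y^{\rm d}$, then $y^{\rm d}\in\mathcal Y$, and every run of the final policy is safe and within $\nu/2$ of $y^{\rm d}$.
2. Otherwise, some point of the segment from $y^0$ to $y^{\rm d}$ has margin at most $8L\nu$. In this case $y^{\rm d}$ is outside $\mathcal Y$ or within $8LD\nu/\rho_0$ of its boundary.

*Proof.* The bound on $w$ gives $w\le h$ at every scale $\rho\ge\nu$. We maintain the following invariant: $\mu(y)\ge2\rho$, and we hold a $(\beta\rho/K)$-plan whose reference is within $\rho/8$ of $y$. It holds initially, since the recorded inputs are within $(L+1)w$ of the exact inputs of $y^0$.

The invariant implies the hypotheses of Proposition 5. Runs of the new policy are within $\rho/100+\eta\le\rho/50$ of $y'$. As $\mu(y')\ge15\rho/8$, these runs are safe, and the invariant holds at scale $\rho/2$. If $b\ge3\rho$, then $\mu(y')\ge3\rho-w-\rho/50\ge2\rho$, so it also holds at scale $\rho$. If $b<3\rho$, then
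$$\mu(y')\le L(3\rho+w)+\rho/50\le4L\rho.\tag{8}$$

Once $y=y^{\rm d}$, each scale takes one update. Before that, let $y^{\rm e}$ be the point where the ray from $y^0$ through $y^{\rm d}$ leaves $\mathcal Y$. Writing $y=\theta y^0+(1-\theta)y^{\rm e}$, concavity gives $\mu(y)\ge\theta\rho_0$. Hence
$$\|y^{\rm e}-y\|\le D\mu(y)/\rho_0.\tag{9}$$
At the start of a scale $\rho$, the distance to $y^{\rm e}$ is therefore at most $8LD\rho/\rho_0$. This follows from (8) and (9), or from the diameter bound at the first scale. All visited points lie in $\mathcal Y$, so the scale takes at most $64LD/\rho_0+1$ updates. There are at most $\log_2(\rho_0/\nu)$ scales.

The last update has $\rho<2\nu$. This gives statement 1 directly, and statement 2 by (8) and (9). ∎

Theorem 1 is a model-free counterpart of the convex safe set in [1]. Any convex combination of safe runs that gives weight $\theta>0$ to $y^0$ has margin at least $\theta\rho_0$. The approach reaches it whenever $8L\nu<\theta\rho_0$.

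### B. Convergence to the Optimum

The cost varies by at most $LTD$ over $\mathcal Y$. We measure accuracy relative to this number.

**Theorem 2.** There is a universal constant $c_0$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$ and
$$S=\frac{mL^RTD}{\rho_0\,\varepsilon\,\delta}.$$
Let Assumptions 1–4 hold with $w\le\rho_0S^{-c_0}$. Call a policy *$\varepsilon$-optimal* if all its runs are safe and cost at most $J^*+\varepsilon LTD$.

**(a)** For $F$ of class Q, there is a learner whose runs are all safe, for every outcome of its random choices. With probability at least $1-\delta$ it returns an $\varepsilon$-optimal policy. Its expected number of runs is at most
$$(mL^R)^{c_0}\,T^3\,\frac D{\rho_0}\,\log^{c_0}S.$$

**(b)** For $F$ of class DC, there is a learner that performs at most
$$\Big(\frac{mL^RTD}{\rho_0\delta}\Big)^{c_0}\log^{c_0}S$$
runs. With probability at least $1-\delta$, all of them are safe and it returns an $\varepsilon$-optimal policy.

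*Proof.* Let $\hat J^0$ be the cost reading from a run of $\pi^0$, and put $g(y)=(J(y)-\hat J^0)/(LT)$. This function is convex and $1$-Lipschitz, with $|g(y^0)|\le2w\le\rho_0$. Also $D\ge2\rho_0$, so $|g|\le3D/2$ on $\mathcal Y$. The convex set
$$\mathcal E=\{(y,s):y\in\mathcal Y,\ g(y)\le s\le3D\}\subset\mathbb R^{mT+1}$$
thus lies between the Euclidean balls of radii $\rho_0$ and $5\sqrt T\,D$ about $(y^0,2D)$.

*Membership queries.* Given $(y^{\rm d},s)$ and a tolerance $\zeta\le\rho_0$, approach $y^{\rm d}$ with resolution $\nu=\zeta\rho_0/(16LD\sqrt T)$. If the destination is reached, the last cost reading gives $\hat g$ with $|\hat g-g(y^{\rm d})|\le\nu$. Accept the query exactly when the destination is reached and $\hat g\le s\le3D$.

An accepted point is within $\nu$ of $(y^{\rm d},\max\{s,g(y^{\rm d})\})\in\mathcal E$. For a rejected point, one of three things holds:

- $s>3D$;
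- $s<g(y^{\rm d})+\nu$;
- $y^{\rm d}$ is outside $\mathcal Y$ or within Euclidean distance $\zeta/2$ of its boundary.

In each case the $\zeta$-ball about the point is not contained in $\mathcal E$. This is therefore a membership oracle of tolerance $\zeta$.

*The returned policy.* Put $\theta=\varepsilon/2$, $\varepsilon'=\theta\rho_0/4$ and $g^*=\min_{\mathcal Y}g$. Apply Lemma 3 with $\varepsilon_1=\min\{\delta/3,\varepsilon'/(5\sqrt T\,D)\}$, and let $\tilde y$ be the sequence component of its output. With probability at least $1-\delta/3$, there is a $y^1\in\mathcal Y$ with
$$\|\tilde y-y^1\|\le\varepsilon',\qquad g(y^1)\le g^*+2\varepsilon'.$$
Approach $y^{\rm d}=(1-\theta)\tilde y+\theta y^0$ with resolution $\nu=\theta\rho_0/(32L)$, and return the final policy. We have $\mu(y^{\rm d})\ge\theta\rho_0-\varepsilon'>8L\nu$. By concavity, the same bound holds along the segment from $y^0$, so the destination is reached. Every run $y$ of the returned policy is safe and satisfies
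$$g(y)\le g(y^1)+\theta D+\varepsilon'+\nu\le g^*+\varepsilon D.$$

*Part (a).* Take $\beta=1/2$. All resolutions are at least $\rho_0S^{-O(1)}$, so the disturbance condition of Theorem 1 holds for large $c_0$. That theorem gives safety for every sequence of queries. There are $(mT)^2\log^{O(1)}S$ approaches in expectation. Each has $O(L(D/\rho_0)\log S)$ updates, and each update treats at most $T$ blocks. By Propositions 2 and 3, a block needs at most two centers in expectation, conditionally on the past. Proposition 5 now gives the stated bound.

*Part (b).* Until the first bad center is drawn, all runs are safe, all oracle answers are correct and each block needs one center. Let $\bar N$ be the resulting bound on the expected number of centers up to and including the first bad one. It does not depend on $\beta$.

Take $\beta=\delta/(3\bar N)$. Since $1/\beta\le S^{O(1)}$, the disturbance condition again holds for large $c_0$. Each center is bad with conditional probability at most $\beta$, so a bad center is drawn with probability at most $\delta/3$. The expected number of runs before a bad center is at most $\bar N/\beta$ times a moderate number. Stop the learner after $3/\delta$ times this many runs. By Markov's inequality, this adds at most $\delta/3$ to the failure probability. Lemma 3 accounts for the remaining $\delta/3$. ∎

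### C. Lower Bounds

We now show that Theorem 2(a) fails in class DC, and that Theorem 2(b) fails without a shape condition. The execution of a returned policy counts as a further run.

**Theorem 3.** Let $m\ge2$, $T\ge3$ and
$$N\le\min\Big\{2^{T/2-1},\ \frac{2^{(m-1)/2}}{3\sqrt T}\Big\}.$$
There is a known convex task with $R=1$, $w=0$, $L=17m^3T$, $D=2\sqrt m$ and $\rho_0=1/(8T)$ for which the following statements hold, among systems satisfying Assumptions 1–4.

**(a)** Suppose a learner is safe for every $F$ of class DC and every outcome of its random choices. Then, for some such $F$, none of its first $N$ runs costs less than $J^*+T/6$.

**(b)** For every learner there is an $F$ for which the following event has probability at most $1/9$: the first $N$ runs are safe and one of them costs less than $J^*+T/6$.

Theorem 2 beats this gap with the inverse-polynomial accuracy $\varepsilon=1/(7LD)$. For $T=m$, the bound on $N$ is exponential in $m$.

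*Proof.* Write $y=(q,x)\in\mathbb R\times\mathbb R^{m-1}$ and consider
$$q_{t+1}=u^q_t,\qquad x_{t+1}=u^x_t+\varphi(q_t,x_t),\qquad y_0=0,$$
where only $\varphi$ is unknown. The flat map is $F(y,y^+)=(q^+,x^+-\varphi(y))$, which satisfies (3). The constraints are
$$-1\le q\le T+1,\quad|q^+-q-1|\le\frac1{4T},\quad|x|_\infty\le1,\quad|x^+|_\infty\le1.$$
The stage cost is $1$ plus the first coordinate of $x_t$, so $J^*=1$. The initial policy replays the inputs that generate $y^0_t=(t,0)$, and we count this as run $0$. Its margin is $1/(8T)$. The readings are exact and reveal nothing beyond the outputs. As long as a run satisfies the constraints, $|q_t-t|\le1/4$.

Put $s_t=2^{t-T}$. Call a state $x_t$ of a run *new* if its $\ell_\infty$-distance from the time-$t$ state of every earlier run exceeds $s_t$. We use two facts.

- A new state at time $T$ violates the constraints, because run $0$ has $x_T=0$.
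- If runs $1,\dots,N$ are safe and contain no new state, then $|x_t|_\infty\le Ns_t\le1/2$ for $t\le T/2$. Each of these runs then costs at least $J^*+\lfloor T/2\rfloor/2\ge J^*+T/6$.

*Part (a).* Take $\varphi=0$ and fix the learner's random choices. Suppose that a run $j\le N$ has a new state $x_t$ with $t<T$. After the learner has chosen $u_t$, add to $\varphi$ the term
$$\omega\,\max\{0,\ s_t-|y-y_t|_\infty\},\qquad|\omega|_\infty\le4.$$
This term vanishes at every state visited earlier. For other times, the coordinate $q$ differs by at least $1/2\ge s_t$. For time $t$ of earlier runs, it vanishes because $x_t$ is new. The history is therefore unchanged.

As $\omega$ varies, $x_{t+1}$ ranges over a cube of half-side $2s_{t+1}$. Since $j<2^{m-1}$, the $j$ cubes of half-side $s_{t+1}$ about the earlier states do not cover it. Choose $\omega$ so that $x_{t+1}$ is new. Repeating this step forces a violation by time $T$.

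The final $\varphi$ has at most $T$ terms. Each is built from
$$\max\{s_t,|y-y_t|_\infty\}-|y-y_t|_\infty,$$
a difference of convex $1$-Lipschitz functions. Hence $F$ is piecewise affine, of class DC, and $(1+4T\sqrt m)$-Lipschitz. This contradicts the safety of the learner. So no new state occurs for $\varphi=0$, and the second fact applies.

*Part (b).* We choose $\varphi$ at random. For $l=0,\dots,m-1$, shift the unit grid in $\mathbb R^{m-1}$ by $l/m$ in every coordinate. Let $Q_l(x)$ be the half-open cell of this grid containing $x$, and let
$$\vartheta_l(x)=\min_i\operatorname{dist}(x^i-l/m,\mathbb Z).$$
Each coordinate is closer than $1/(2m)$ to at most one of the $m$ shifted copies of $\mathbb Z$. There are only $m-1$ coordinates, so $\vartheta_l(x)\ge1/(2m)$ for some $l$.

Attach independent vectors $\omega_{t,l,Q}$, uniform on $[-8m,8m]^{m-1}$, to all times, grids and cells. Let $\chi:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. Set
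$$\varphi(q,x)=\sum_{t=1}^{T-1}\chi(q-t)\,s_t\sum_{l=0}^{m-1}\vartheta_l(x/s_t)\,\omega_{t,l,Q_l(x/s_t)}.$$
Each $\vartheta_l$ is $1$-Lipschitz, is at most $1/2$, and vanishes on cell boundaries. Thus $\varphi$ is $16m^2$-Lipschitz in the maximum norm, and Assumption 1 holds.

Stop the process at the first violation. Reveal the vectors attached to a visited state only after the input at that state has been chosen. A new state $x_t$ shares no cell with an earlier time-$t$ state, so its vectors are independent of the history.

Choose $l$ with $\vartheta_l(x_t/s_t)\ge1/(2m)$ and condition on the other $m-1$ vectors. Then $x_{t+1}$ is uniform on a cube of half-side at least $2s_{t+1}$. It fails to be new with probability at most $N2^{-(m-1)}$.

A union bound shows that, except with probability $N^2T2^{-(m-1)}\le1/9$, every new state before time $T$ is followed by a new state. On this event, $N$ safe runs contain no new state, so none costs less than $J^*+T/6$. The bound $1/9$ holds on average over $\varphi$, and hence for some fixed $\varphi$. ∎

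## VI. Examples

### A. Flat Maps That Are Monotone Along Lines

In [1], each component of the map from windows to states and inputs is both quasiconvex and quasiconcave. The constraints are boxes and the lifted stage cost is convex. The flat map is then of class Q, and the sets $\mathcal K_t$ are convex by [1, Proposition 1]. Theorem 2(a) applies to every such system of the form (1) that meets the remaining conditions of Assumptions 1–4 and the disturbance bound.

### B. Piecewise Affine Systems

The flat map of the piecewise affine example in [1] is
$$F(Y_t)=\min\{5y_t-10y_{t+1}+5y_{t+2},\ \ 4.5y_t-10y_{t+1}+5y_{t+2}-1\}.$$
It is concave, hence of class Q. More generally, consider $y_{t+R}=u_t+\varphi(\mathbf y_t)$, where each component of $\varphi$ is a maximum of affine functions with bounded slopes. This system is of class Q, and the bound of Theorem 2(a) does not depend on the number of pieces. Convex constraints on the outputs and lower bounds on the inputs give convex sets $\mathcal K_t$. Upper bounds on the inputs need not.

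### C. Mechanical Systems with Compliant Contacts

Let $R=2$ and
$$F(Y_t)=M(y_{t+2}-2y_{t+1}+y_t)+\sum_jn_j\max\{0,\ a_j^\top\mathbf y_t-b_j\},\qquad M\succeq I.$$
The mass matrix, the number of terms and all their parameters are unknown. Splitting each component of the sum by sign shows that $F$ is of class DC with $L=4\|M\|_2+2\sum_j|n_j||a_j|$. Theorem 2(b) covers convex constraints and costs on positions, velocities and accelerations. The scheme never identifies the contact modes, whose number can be exponential in the dimension.

## VII. Conclusion

Quasiconvexity of the flat map was introduced in [1] to make averages of stored trajectories safe. It also allows local models to be verified from few measurements. Under Assumptions 1–4, with small disturbances and a fixed window length, this yields safe learning of the global optimum in polynomially many iterations. For differences of convex functions a small probability of failure is unavoidable at this cost, and for general Lipschitz maps exponentially many iterations can be needed.

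Our bound is exponential in the window length, and its exponents have not been optimized. Unlike the known-model scheme of [1], the learner may perform exploratory runs that cost more than earlier ones. Disturbances of fixed size and unknown control directions remain open.

## References

[1] S. H. Nair, U. Rosolia and F. Borrelli, "Output-lifted learning model predictive control," arXiv:2004.05173, 2020.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Automatic Control*, vol. 63, no. 7, 2018.

[3] S. H. Nair and F. Borrelli, "Robust output-lifted learning model predictive control," arXiv:2303.12127, 2023.

[4] U. Rosolia, Y. Lian, E. T. Maddalena, G. Ferrari-Trecate and C. N. Jones, "On the optimality and convergence properties of the iterative learning model predictive controller," arXiv:2010.15153, 2020.

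[5] M. Prajapat, J. Köhler, M. N. Zeilinger and A. Krause, "Safe and near-optimal control with online dynamics learning," arXiv:2509.16650, 2025.

[6] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619, 2023.

[7] I. Usmanova, Y. As, M. Kamgarpour and A. Krause, "Log barriers for safe black-box optimization with application to safe reinforcement learning," *J. Machine Learning Research*, vol. 25, 2024.

[8] R. Zuliani, E. C. Balta, A. Rupenyan and J. Lygeros, "Iterative learning predictive control for constrained uncertain systems," arXiv:2503.19446, 2025.

[9] T. A. Farger, A. W. Hall and A. P. Schoellig, "Exploiting differential flatness for efficient learning-based model predictive control of constrained multi-input control affine systems," arXiv:2604.24706, 2026.

[10] S. Arimoto, S. Kawamura and F. Miyazaki, "Bettering operation of robots by learning," *J. Robotic Systems*, vol. 1, no. 2, 1984.

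[11] R. R. Burridge, A. A. Rizzi and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *Int. J. Robotics Research*, vol. 18, no. 6, 1999.

[12] S. Bubeck and R. Eldan, "Multi-scale exploration of convex functions and bandit convex optimization," arXiv:1507.06580, 2015.

[13] Y. T. Lee, A. Sidford and S. S. Vempala, "Efficient convex optimization with membership oracles," arXiv:1706.07357, 2017.
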